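# Forks and Twins: A Decidability Dichotomy for Flat Polynomial Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In template-based synthesis of polynomial programs, every hole carries two annotations: a list of the variables it may read, and a degree bound. With both in place, synthesis is decidable. We ask which variable lists keep it decidable when the degrees are left to the synthesizer. We answer this for *flat* sketches. In these, the inputs range over a box, each hole is evaluated once on some of the inputs, and the bounded outputs must satisfy an and/or combination of strict polynomial inequalities.

The problem is decidable exactly when, for any two holes, one list is contained in the other and has at most one element. So there are two obstructions: a *fork* $f(x_1),g(x_2)$ and a pair of *twins* $f(x_1,x_2),g(x_1,x_2)$. They behave differently. For a two-hole fork, solvability is undecidable, but an explicit degree comes within $\varepsilon$ of the best achievable slack. For twins, the best slack cannot be approximated to within any additive constant, even if all inequalities are linear.

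## 1 Introduction

***Sketching.*** Goharshady, Hitarth, Mohammadi and Motwani [11] synthesize polynomial programs over the reals from sketches. A hole in their language is a pair $(\overline{\mathbb V},d)$, which requests a polynomial of degree at most $d$ in the variables $\overline{\mathbb V}$. They show that synthesis is decidable, and they reduce it to quadratic programming using Positivstellensätze.

***Two Annotations.*** The variable list is often a real requirement, for example because a component is connected to only some of the sensors. The degree is usually a guess. When synthesis fails, one can raise the degree and try again, but this never reveals that a sketch is unsolvable. We therefore ask:

> For which variable lists can a synthesizer decide whether *some* degree works?

***Our Setting.*** We study sketches in which each hole reads some of the inputs and is evaluated once. Variables are bounded and the specification is strict, as in the completeness theorem of [11].

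**Example 1.1.** The following sketch has variable lists but no degrees.

```
@pre:  0 <= x1 <= 1  and  0 <= x2 <= 1;
y1 = [{x1}];
y2 = [{x2}];
@post: 0 < y1 < 1  and  0 < y2 < 1  and
       -1/5 < 2*y1 + 2*y2 - 2 - x1*x2 < 1/5;
```

No degree works. The alternating sum of the last expression over the four corners of the square has absolute value $1$, which exceeds $4/5$. If the second hole may also read $x_1$, then $y_1=3/4$ and $y_2=1/4+x_1x_2/2$ is a solution.

***Our Contributions.*** Two holes form a *fork* if each reads a variable that the other does not. They are *twins* if they have at least two variables in common. The *value* of a sketch is the supremum of the slack with which its specification can be met. For flat sketches, we prove the following.

- *Dichotomy:* For a fixed family of variable lists, solvability is decidable if and only if there is no fork and there are no twins. In that case the value is algebraic and can be computed exactly (Theorem 2.1).
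- *Approximation:* Call a variable *shared* if at least two holes read it. If no hole reads two shared variables, then an explicit degree comes within $\varepsilon$ of the value (Theorem 2.2).
- *Inapproximability:* If there are twins, then no algorithm distinguishes value at least $1$ from value at most $-1$, even for piecewise affine specifications (Theorem 2.3).

For two holes, this gives a complete picture.

| Variable lists | Example | Solvability | Value |
|---|---|---|---|
| nested, at most one common variable | $f(x_1),\ g(x_1,x_2)$ | decidable | exactly computable |
| incomparable, at most one common variable | $f(x_1),\ g(x_2)$ | undecidable | approximable |
| at least two common variables | $f(x_1,x_2),\ g(x_1,x_2)$ | undecidable | not approximable |

The classification is not monotone. Starting from $f(x_1),g(x_2)$, adding one variable to a list makes the problem decidable, and adding another makes it undecidable again.

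***Limitations.*** The negative results carry over to any language that contains flat sketches. The positive results do not cover loops, or holes that read the outputs of other holes. Our algorithms use quantifier elimination and are not meant to be practical. For three or more holes, solvability is fully classified but approximability is not. The smallest open case is $f(x_1),g(x_2),h(x_1,x_2)$.

***Related Works.*** We know of no earlier classification of polynomial synthesis by variable lists. The closest results are the following.

- *Synthesis over the reals:* The algorithms of [11] and [4] search templates of a given degree. The work [1] synthesizes programs with rational inputs and outputs, without restricting them to polynomials. Equations in unknown polynomials of unbounded degree are undecidable already in one variable [5], which is one reason to consider strict specifications. Bounded first-order sentences are decidable up to any numerical tolerance [10]. Theorem 2.3 shows that this fails once two bivariate functions are quantified.
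- *Partial information:* Undecidability caused by incomparable information is classical in distributed reactive synthesis [18], and we borrow the word "fork" from [8]. There it arises from unbounded interaction, whereas our programs run once. For Boolean programs that run once, synthesis with dependency lists is decidable [12].
- *Continuous selections:* With one input or one output, a semialgebraic specification that has a continuous solution has a semialgebraic one [21]. Our decidable class includes both situations. Extending maps into spheres and robustly solving equations are undecidable [3, 9], by constructions whose domains have dimension at least four. Theorem 2.3 needs only maps from a square to a square. Algebraic criteria for the related problem of finding sections of bundles over 2-complexes are given in [13].

Our proofs also reuse several ideas. These are motion planning through cell decompositions [20], coding a tuple by a point of a dense curve [19], and placing Mihailova's subgroup [16] inside a braid group [14]. The count of parallel arcs in Section 4.2 is the usual Kneser–Haken argument.

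***Organization.*** Section 2 defines the problem and states the theorems. Section 3 gives the algorithms. Section 4 proves undecidability.

## 2 Flat Sketches of Polynomial Programs

***Patterns and Specifications.*** A *pattern* consists of a number $n$ of inputs and lists $V_1,\dots,V_m\subseteq\{x_1,\dots,x_n\}$, where $m\ge1$. A *specification* is an expression $\varphi(x,y)$ built from rational polynomials using $\min$ and $\max$. The conditions $\varphi>0$ are exactly the and/or combinations of strict polynomial inequalities.

***Flat Sketches.*** A pattern and a specification define the following *flat sketch*.

```
@pre:  x in [0,1]^n;
y1 = [V1];  ... ;  ym = [Vm];
@post: y in (0,1)^m  and  phi(x,y) > 0;
```

It is *solvable* if there are polynomials $h_i\in\mathbb R[V_i]$, of any degree, for which $y=h(x)$ satisfies the postcondition on every input. One can evaluate $\varphi$ by conditionals, which leaves a conjunctive postcondition. By compactness, a solution then satisfies it with positive slack. So flat sketches lie in the bounded, strongly positive setting of [11].

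***Fillings and Values.*** A *filling* is a tuple $h$ of continuous functions $h_i:[0,1]^{V_i}\to[0,1]$. We define
$$\operatorname{slack}(h)=\min_{x\in[0,1]^n}\varphi(x,h(x)),\qquad \operatorname{val}=\sup_h\operatorname{slack}(h).$$
Bernstein approximation preserves the variables of a function and its range $[0,1]$. A slight contraction towards $1/2$ then moves the range into $(0,1)$. Hence **a flat sketch is solvable if and only if $\operatorname{val}>0$**.

All distances below are in the maximum norm.

**Theorem 2.1 (Dichotomy).** *Solvability of flat sketches with a given pattern is decidable if and only if the pattern has no fork and no twins. In that case $\operatorname{val}$ is a real algebraic number that can be computed from the sketch.*

**Theorem 2.2 (Approximation).** *Consider a flat sketch in which no hole reads two shared variables. Suppose that $\varphi$ is $L$-Lipschitz on $[0,1]^{n+m}$, and let $\varepsilon>0$. Put*
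$$r=\max_i|V_i|,\qquad N=\max(2,\lceil 3L/\varepsilon\rceil),\qquad K=m(N+1)^r.$$
*For every filling $h$, some polynomial filling of degree at most $r^3N^{2K+2}$ has slack at least $\operatorname{slack}(h)-\varepsilon$. Consequently, $\operatorname{val}$ can be computed to any precision.*

**Theorem 2.3 (Inapproximability).** *Fix a pattern with twins. No algorithm distinguishes its flat sketches with $\operatorname{val}\ge1$ from those with $\operatorname{val}\le-1$, even if all polynomials in $\varphi$ are affine.*

Solvability at a fixed degree is decidable [11]. So Theorem 2.1 also says that a degree sufficient for every solvable sketch can be computed from the sketch exactly when there is no fork and there are no twins.

## 3 Our Algorithms

### 3.1 An Overview of the Decision Procedure

Without forks, the lists form a chain $V_1\subseteq\dots\subseteq V_m$. Without twins, every list but the last has at most one element. So the holes consist of:

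- a tuple $c$ of constants;
- a tuple $u(t)$ of functions of one input $t$;
- one function $h(t,z)$, where $z$ ranges over a cube $Z$.

The first two tuples may be empty. If necessary, we add a dummy input $t$ to the last list, which does not change the value.

We eliminate unread inputs by minimizing $\varphi$ over them. We also extend $\varphi$ to all real arguments by clamping them to $[0,1]$. The resulting function is continuous and semialgebraic.

Introduce a threshold $\theta$, write $s=(\theta,c,t,u)$, and let
$$U=\{(s,z,w)\ :\ z\in Z,\ |w|<2,\ \varphi(t,z,c,u,w)>\theta\}.$$
This set is open relative to the condition $z\in Z$. Subscripts denote its fibers, so $U_{s,z}$ is a finite union of open intervals.

The algorithm has three steps.

***Step 1: Parametrizing the Last Hole.*** Compute a family of functions $g_\pi$ with finitely many real parameters, into which every feasible choice of $h(t,\cdot)$ can be deformed.

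***Step 2: Passing to Chains.*** Treat $t$ as time, and describe a filling by a chain of parameter values.

***Step 3: Eliminating Quantifiers.*** Bound the length of the chain. This turns $\theta<\operatorname{val}$ into a first-order formula.

### 3.2 Mathematical Toolkit

We use effective quantifier elimination over the reals and cylindrical algebraic decomposition (CAD), as in [2, Chapters 5 and 11].

Given finitely many semialgebraic sets defined over $\mathbb Q$, one can compute a finite partition into *cells* such that each given set is a union of cells. Over each cell of the preceding coordinates, the cells are the graphs of finitely many ordered continuous functions and the bands that these delimit.

Two consequences are needed. First, fixing some initial coordinates of a cell gives a cell or the empty set. Second, a cell is homeomorphic to the product of an open cube and its projection to the first coordinate, by a map that preserves this coordinate. In particular, cells are connected.

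### 3.3 Details of Step 1

Let $C(Z)$ be the space of continuous real functions on $Z$ with the uniform norm.

**Lemma 3.1.** *One can compute a semialgebraic family $(g_\pi)_{\pi\in\Pi}$ in $C(Z)$, and a finite semialgebraic partition of $\Pi$, with the following properties.*

1. *If $h\in C(Z)$ has its graph in $U_s$, then there is a $\pi$ such that, for every $z$, the segment between $h(z)$ and $g_\pi(z)$ lies in $U_{s,z}$.*
2. *The map $\pi\mapsto g_\pi$ is continuous on each part.*

*Proof.* Take a CAD adapted to $U$. Over a cell $C$ of the $(s,z)$-space, the components of $U_{s,z}$ form a list of intervals. The list has constant length, and the endpoints are continuous on $C$.

A *type* $\tau$ selects a position in this list for each cell whose list is nonempty. There are finitely many types, and we encode them by integers. Let $\alpha^\tau(s,z)$ be the lower endpoint of the selected interval, or $0$ if the list is empty. For $\pi=(\tau,s,\ell)$ with $\ell\ge1$, put
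$$g_\pi(z)=\frac1\ell+\sup_{z'\in Z}\big(\alpha^\tau(s,z')-\ell\,|z-z'|\big).$$
This family is semialgebraic, and $g_\pi$ is $\ell$-Lipschitz.

*(1).* Let $(\alpha(z),\beta(z))$ be the component of $U_{s,z}$ that contains $h(z)$. Its position in the list is locally constant on each connected set $C_s$, and hence constant there. So $\alpha=\alpha^\tau(s,\cdot)$ for some type $\tau$.

Since $U_s$ is open and $h$ is continuous, $\alpha$ is upper semicontinuous and $\beta$ is lower semicontinuous. As $\alpha$ is also bounded, the functions $g_{(\tau,s,\ell)}>\alpha$ decrease pointwise to $\alpha$ when $\ell\to\infty$. Thus the compact sets $\{z:g_{(\tau,s,\ell)}(z)\ge\beta(z)\}$ are nested and have empty intersection. One of them is empty, and for this $\ell$ we have $\alpha<g_\pi<\beta$.

*(2).* Take a CAD adapted to the graph of $(\pi,z)\mapsto g_\pi(z)$, and partition $\Pi$ by the induced cells. Let $\pi_j\to\pi$ within one such cell $P$. For a dense set of $z\in Z$, the cell of $(\pi,z)$ is open in $P\times Z$, and so $g_{\pi_j}(z)\to g_\pi(z)$. The functions $g_{\pi_j}$ have a common Lipschitz constant. Therefore they converge uniformly. ∎

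### 3.4 Soundness and Completeness

Fix $(\theta,c)$. Let $\Omega$ be the set of triples $(t,u,h)$, with $t\in[0,1]$ and $h\in C(Z)$, such that the graph of $h$ lies in $U_{(\theta,c,t,u)}$. Since $Z$ is compact, $\Omega$ is open. A filling with constants $c$ and slack above $\theta$ exists exactly when $\Omega$ has a continuous *section* $t\mapsto(t,u(t),h_t)$.

A *node* is a triple $\xi=(t,u,\pi)$ whose image $(t,u,g_\pi)$ lies in $\Omega$. Compute one CAD of the $(\theta,c,t,u,\pi)$-space, adapted to the set of nodes and to the partition of Lemma 3.1. Let $M$ be its number of cells.

For nodes with the same $(\theta,c)$, write $\xi\to\xi'$ if $t\le t'$ and at least one of the following holds:

- **(a)** the straight segment between their images lies in $\Omega$;
- **(b)** they lie in the same cell.

Both conditions are first-order.

**Lemma 3.2.** *The set $\Omega$ has a continuous section if and only if some chain of at most $2M$ nodes leads from $t=0$ to $t=1$.*

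*Proof.* Suppose a section exists. For each $t$, apply Lemma 3.1(1) to $h_t$ to obtain a parameter $\pi$. With this $\pi$ fixed, the segment property of that lemma persists on an open ball around $(t,u(t),h_t)$.

Choose $0=t_0<\dots<t_k=1$ so that the section over $[t_{j-1},t_j]$ stays in one such ball, with parameter $\pi_j$. Balls are convex, so (a) gives
$$(t_{j-1},u(t_{j-1}),\pi_j)\to(t_j,u(t_j),\pi_j).$$
For $j<k$, both $g_{\pi_j}(z)$ and $g_{\pi_{j+1}}(z)$ lie in the same interval as $h_{t_j}(z)$. So (a) also gives
$$(t_j,u(t_j),\pi_j)\to(t_j,u(t_j),\pi_{j+1}).$$
Hence a chain exists. By (b), a shortest chain has at most two nodes in any cell.

Conversely, every arrow yields a path in $\Omega$ along which $t$ does not decrease. For (a) this is immediate. For (b) it follows from the product structure of cells and Lemma 3.1(2).

Concatenate these paths, with parameter $\lambda\in[0,1]$, and replace $t(\lambda)$ by $(1-\delta)t(\lambda)+\delta\lambda$. For small $\delta>0$, the path stays in the open set $\Omega$. Its first coordinate now increases strictly from $0$ to $1$, so it traces a section. ∎

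By Lemma 3.2, the condition $\theta<\operatorname{val}$ is equivalent to a computable first-order formula over $\mathbb Q$. Quantifier elimination returns the endpoint of this half-line as a real algebraic number. This proves the positive half of Theorem 2.1.

### 3.5 Approximating the Value

*Proof of Theorem 2.2.* The case $r=0$ is trivial. Otherwise, we modify the filling three times. Each time, every point $(x,h(x))$ of the new graph is within $1/N$ of the old graph. So the total loss in slack is at most $3L/N\le\varepsilon$.

*Private variables.* Write each hole as $h_i(t,z)$, where $t$ is its shared variable, if it has one, and no other hole reads $z$. Replace $h_i(t,\cdot)$ by its piecewise multilinear interpolation on the grid of mesh $1/N$.

By the intermediate value theorem, the new value at $(t,z)$ equals $h_i(t,z')$ for some $z'$ in the same grid cube as $z$. Different holes have disjoint private variables, so these changes of input can be made simultaneously. The new functions are $N$-Lipschitz in each private variable.

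*Shared variables.* For a shared variable $t$, collect the grid values of all holes that read $t$. Padding with zeros, we get a curve $v(t)\in[0,1]^K$.

Let $J=[j/N,(j+1)/N]$. The closed grid cubes of side $1/N$ that meet $v(J)$ have a connected union. So the endpoints of $v|_J$ are joined by a polygonal path in these cubes, with at most one segment per cube. Its length is at most $N^{K-1}$. Replace $v|_J$ by this path, traversed at constant speed.

The new curve is $N^K$-Lipschitz, and its value at $t\in J$ is within $1/N$ of $v(t')$ for some $t'\in J$. The outputs are convex combinations of the coordinates of $v$, so they obey the same bound. No hole reads two shared variables, so we can do this for all shared variables at once.

*Polynomials.* Take Bernstein approximations of degree $D=r^2N^{2K+2}$ in each variable. The error is at most $rN^K/(2\sqrt D)\le1/N$, and the total degree is at most $rD$.

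Finally, a valid $L$ can be read off from $\varphi$. The supremum of the slack over polynomial fillings of a given degree is computable by quantifier elimination. ∎

## 4 Undecidability and Inapproximability

It suffices to treat the patterns $f(x_1),g(x_2)$ and $f(x_1,x_2),g(x_1,x_2)$. In a larger pattern with a fork or twins, use a specification that mentions only the two relevant holes and two relevant inputs. Fixing the other inputs at $0$ shows that the value is unchanged.

### 4.1 Forks

We reduce from Hilbert's tenth problem. The difficulty is that the specification sees only one value of $f$ and one value of $g$ at a time, and it cannot demand equality.

***Systems.*** A *system* has finitely many unknowns, each declared *left* or *right*. An unknown is either a real number or a *flag*, which is a continuous function $[0,\infty]\to[0,1]$. We use the coordinate $\sigma=s/(1+s)\in[0,1]$ for $s\in[0,\infty]$.

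The unknowns must satisfy finitely many *clauses*. A clause mentions at most one left and at most one right unknown. It is an and/or combination of strict rational polynomial inequalities. Its arguments are the numbers it mentions and, for each flag it mentions, one coordinate $\sigma$ together with the flag's value there. It must hold for all values of these coordinates.

**Lemma 4.1.** *From a system, one can compute a flat sketch with holes $f(x_1),g(x_2)$ that is solvable exactly when the system is.*

*Proof.* Store the left unknowns in $f$ and the right unknowns in $g$, at pairwise disjoint addresses in $[0,1]$. The address of a flag is a closed rational interval, identified affinely with the range of $\sigma$. The address of a number is a rational point. We require the value $v$ there to lie in $(0,1)$, and we decode it by the bijection
$$v\mapsto\frac{2v-1}{v(1-v)}$$
from $(0,1)$ to $\mathbb R$.

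A clause about the addresses $J_1,J_2$ becomes
$$x_1\notin J_1\ \lor\ x_2\notin J_2\ \lor\ \text{clause}.$$
After the positive denominators are cleared, this uses only strict polynomial inequalities. Any values at the addresses extend to continuous $f$ and $g$ by interpolation. So the system is solvable exactly when the conjunction of these conditions has a filling with positive slack. ∎

Call a relation among left numbers *definable* if it is the projection of the solution set of a system. Definable relations are closed under conjunction and existential quantification. They include every relation $A(a)<B(b)$ with univariate rational polynomials $A,B$: take a right number $e$ and the clauses $A(a)<e$ and $e<B(b)$. All constructions below are effective.

Write $\langle s\rangle$ for the fractional part of $s$.

**Lemma 4.2.** *For $\psi(t)\in\{t,\ t^2,\ t+t^2\}$, the relation*
$$t>0\ \land\ \langle\psi(t)\rangle\in(a,b)\cap(0,1)$$
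*is definable. The same holds with $a$ or $b$ replaced by a rational constant.*

*Proof.* Take a right flag $F$ and a left flag $G$. Require $t>0$ and, for all $s\in[0,\infty]$,
$$\begin{aligned}
s=\psi(t)&\ \Rightarrow\ F(s)>\tfrac12,\\
F(s)\ge\tfrac12&\ \Rightarrow\ G(s)>\tfrac12,\\
G(s+1)\ge\tfrac12&\ \Rightarrow\ F(s)>\tfrac12,\\
s\le1\ \land\ F(s)\ge\tfrac12&\ \Rightarrow\ a<s<b\ \land\ 0<s<1.
\end{aligned}$$
In coordinates, $s=\psi(t)$ reads $\sigma=(1-\sigma)\psi(t)$, and $s'=s+1$ reads $(2-\sigma)\sigma'=1$. All premises are non-strict and all conclusions are strict. So these are clauses, once the last line is split into one clause for $a$ and one for $b$.

In any solution, $F>1/2$ at $\psi(t),\psi(t)-1,\dots,\langle\psi(t)\rangle$. The last line then gives the relation.

Conversely, let $\psi(t)=j+\vartheta$ with an integer $j\ge0$ and $\vartheta\in(a,b)\cap(0,1)$. Choose $\delta>0$ with $[\vartheta-2\delta,\vartheta+2\delta]\subseteq(a,b)\cap(0,1)$. For $0\le i\le j$, consider the interval with center $\vartheta+i$ and radius $\delta4^{-i}$. Let $F$ exceed $1/2$ in the interiors of these intervals and be below $1/2$ outside their closures. Define $G$ in the same way with doubled radii. All four lines hold. ∎

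Fractional parts let us relate three numbers, although a clause sees only two.

**Lemma 4.3.** *For every rational polynomial $P$, the relation $P(a)>0$ on $(0,1)^k$ is definable.*

*Proof.* The points $(\langle t\rangle,\langle t^2\rangle)$ with $t>0$ are dense in the unit square. Indeed, on any interval of length $1/j$ to the right of $j$, the function $t^2$ grows by more than $1$. If both fractional parts are below $1/2$, then their sum is $\langle t+t^2\rangle$. Hence, for $a,b\in(0,1/2)$ and real $c$,
$$\begin{aligned}
a+b<c&\iff\exists t>0:\ \ a<\langle t\rangle<\tfrac12,\ \ b<\langle t^2\rangle<\tfrac12,\ \ 0<\langle t+t^2\rangle<c,\\
a+b>c&\iff\exists t>0:\ \ 0<\langle t\rangle<a,\ \ 0<\langle t^2\rangle<b,\ \ c<\langle t+t^2\rangle<1.
\end{aligned}$$
Both relations are definable by Lemma 4.2.

Call a polynomial $Q$ on $(0,1)^k$ *tame* if the relations $Q<c$ and $Q>c$, with $c$ a further left number, are definable. The coordinates are tame.

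Tameness is preserved by rational affine maps and by cubing, because these maps are continuous and monotone. For example, $Q^3<c$ holds exactly when $Q<e$ and $e^3<c$ for some $e$.

It is also preserved by sums. After a common affine rescaling, the two summands take values in $(0,1/2)$. Then $Q_1+Q_2<c$ holds exactly when $Q_1<a$, $Q_2<b$ and $a+b<c$ for some $a,b\in(0,1/2)$. The opposite inequality is symmetric.

The identities
$$3Q^2=(Q+1)^3-Q^3-3Q-1,\qquad 2Q_1Q_2=(Q_1+Q_2)^2-Q_1^2-Q_2^2$$
now show that every polynomial is tame. Finally, $P>0$ means that $P>c$ for some $c>0$. ∎

**Theorem 4.4.** *Solvability of flat sketches with holes $f(x_1),g(x_2)$ is undecidable.*

*Proof.* By [15], after shifting the variables, it is undecidable whether $P(X)=Q(X)$ has a solution in integers $X_i\ge2$. Here $P$ and $Q$ have nonnegative integer coefficients.

For $a,b\in(0,1)$, the interval $(1/a,1/b)$ contains an integer exactly when there are $t,t'$ with
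$$1/a<t<t'<1/b,\qquad \langle t\rangle\in(\tfrac12,1),\qquad \langle t'\rangle\in(0,\tfrac12).$$
This is definable. For instance, $1/a<t$ uses a right number $e$ with $ae>1$ and $e<t$.

Impose this condition on a pair $(a_i,b_i)$ for each unknown $X_i$. By Lemma 4.3, after clearing denominators, we can also impose
$$P(1/b)<Q(1/a)+1,\qquad Q(1/b)<P(1/a)+1,$$
where reciprocals are taken coordinatewise.

If the system is solvable, choose integers $X_i\in(1/a_i,1/b_i)$. Monotonicity gives $|P(X)-Q(X)|<1$, so $P(X)=Q(X)$. Conversely, an integer solution $X$ solves the system when we take sufficiently short intervals around the $X_i$. Lemma 4.1 completes the reduction. ∎

***Remark.*** One can store $f$ and $g$ on disjoint intervals of a single function. So one univariate hole already gives undecidability if it may be evaluated twice.

### 4.2 Twins

Two twin holes describe a map from a square to the plane. We will require this map to avoid six points, two of which move with the input.

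Let $F_2$ be the free group of rank two. By Mihailova's theorem [16], there is a subgroup $H=\langle h_1,\dots,h_k\rangle\le F_2\times F_2$ with undecidable membership problem. Fix $H$, and let $h_0\in F_2\times F_2$ be the input to this problem.

***The Output Plane.*** Let $\Lambda$ be the vertical axis. For each sign $\pm$, place two fixed punctures at $(\pm30,10)$ and $(\pm30,-10)$. Let $\Theta_\pm$ be the union of the boundaries of the two squares of radius $10$ around them. This graph is a deformation retract of the plane minus these two punctures.

Put $e_\pm=(\pm20,0)$, $\Theta=\Theta_-\times\Theta_+$ and $e=(e_-,e_+)$. Then $\pi_1(\Theta,e)=F_2\times F_2$. For $a=(a_-,a_+)\in\Theta$, let $Q(a)$ consist of $a_-$, $a_+$ and the four fixed punctures. These six points are at distance at least $10$ from each other and at least $20$ from $\Lambda$.

Let $u_\pm$ be the following loop at the origin. It runs straight to $(\pm15,0)$, goes once counterclockwise around the square of radius $5$ centered at $e_\pm$, and returns.

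***The Input Surface.*** Let $S$ be a square from which $k+2$ small open squares with disjoint closures have been removed. Call two of them $D_0$ and $D_1$.

Collapse $S\cup D_0\cup D_1$ onto a graph with two vertices, an edge between them, and $k$ loops at the first vertex. The loops correspond to the other $k$ removed squares, and neighborhoods of $D_0$ and $D_1$ go to the two vertices. Map the loops to representatives of $h_1,\dots,h_k$ in $\Theta$, and the edge to a representative of $h_0$.

This effectively gives a rational piecewise affine map $q=(q_-,q_+):S\to\Theta$ that equals $e$ near $\partial D_0\cup\partial D_1$. It satisfies
$$\{[q\circ\gamma]\ :\ \gamma\text{ is a path in }S\text{ from }\partial D_0\text{ to }\partial D_1\}=Hh_0.\tag{1}$$

***Boundary Values.*** Put $N=6k+7$ and give $\partial S$ its boundary orientation. Define a rational piecewise affine map $w:\partial S\to\mathbb R^2$ as follows.

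- On $\partial D_0$, it traces $(u_-u_+)^N$.
- On $\partial D_1$, it traces the reverse of that loop.
- On the other boundary circles, it is the constant $(1,0)$.

Parametrize it so that it meets $\Lambda$ at exactly $2N$ points of each of $\partial D_0$ and $\partial D_1$. Note that $w(p)$ is always at distance at least $5$ from $Q(q(p))$.

Call a continuous map $s:S\to\mathbb R^2$ *admissible* if $s(p)\notin Q(q(p))$ for all $p$, and $s=w$ on $\partial S$. For the existence of an admissible map, it is enough to achieve $|s-w|<2$ on $\partial S$. Linear interpolation in a thin collar then corrects the boundary values without meeting a puncture.

**Lemma 4.5.** *If $h_0\in H$, then an admissible map exists.*

*Proof.* A *band* is an embedded rectangle in $S$ that meets $\partial S$ exactly in its two ends, one on $\partial D_0$ and one on $\partial D_1$.

Start with any band, and drag the disc $D_1$ around a loop in $S\cup D_1$ by an ambient isotopy. This is the disc-pushing construction of [7, Section 4.2]. The result is again a band. Its core is homotopic in $S\cup D_1$ to the old core followed by the loop.

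Since $q$ extends over $D_1$ as a constant, every class in (1) is realized by the core of a band. As $1\in Hh_0$, there is a band $B$ on which $q$ is homotopic to the constant $e$, relative to the ends.

The space $\{(a,y):a\in\Theta,\ y\notin Q(a)\}$ is a fiber bundle over $\Theta$ [6]. Over the constant map $B\to\{e\}$, let $s$ trace $(u_-u_+)^N$ on every cross-section of $B$. Lift the homotopy from the constant map to $q|_B$, keeping $s$ fixed on the ends and equal to $0$ on the long sides. Then extend $s$ by $0$ outside $B$.

On $\partial D_0$ and $\partial D_1$, the result is a reparametrization of $w$. We can correct this in collars, where $q$ is constant. On the other boundary circles, $|s-w|=1$. ∎

For the converse, we must rule out that the two factors of $F_2\times F_2$ are served by different paths. The exponent $N$ forces a common path.

**Lemma 4.6.** *If an admissible map $s$ exists, then $h_0\in H$.*

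*Proof.* Perturb $s$, relative to $\partial S$, to be transverse to $\Lambda$. Then $s^{-1}(\Lambda)$ consists of circles, which we ignore, and $2N$ disjoint arcs. The endpoints of the arcs divide $\partial D_0\cup\partial D_1$ into $4N$ *segments*, labeled alternately by $u_-$ and $u_+$.

Cut $S$ along the arcs. Each resulting region $R$ has some number $a(R)\ge1$ of segments on its boundary. Each cut raises the Euler characteristic by one, so
$$\sum_R\big(a(R)/2-\chi(R)\big)=-\chi(S)=k+1.\tag{2}$$

*Discs.* If $R$ is a disc, then $s-q_\pm$ has winding number zero along $\partial R$. An arc contributes nothing to this number, because along it $s-q_\pm$ is a closed loop in an open half-plane. A segment labeled $u_\pm$ contributes $1$ if it lies on $\partial D_0$ and $-1$ if it lies on $\partial D_1$. A segment with the other label contributes $0$.

Hence no disc has $a(R)=1$. A disc with $a(R)=2$, which we call a *rectangle*, joins a segment of $\partial D_0$ to a segment of $\partial D_1$ with the same label.

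*Counting.* Rectangles contribute zero to (2). Every other region has $\chi(R)\le0$ or $a(R)\ge3$, and therefore satisfies
$$a(R)\le6\big(a(R)/2-\chi(R)\big).$$
So at most $6(k+1)$ segments lie outside rectangles. Since $2N>12(k+1)$, two consecutive segments of $\partial D_0$ both lie in rectangles. These rectangles have different labels, and they share an arc $\gamma$ from $\partial D_0$ to $\partial D_1$.

*The common arc.* We claim that $q_+\circ\gamma$ is null-homotopic. Let $R$ be the one of the two rectangles that is labeled $u_+$. Let $I_0,I_1$ be its segments and $\gamma'$ its other arc. Let $X$ be the plane minus the two fixed punctures on the right, and identify its universal cover with $\mathbb R^2$.

Lift $s|_R$ to a map $\tilde s$ into this cover. The loop $u_+$ is null-homotopic in $X$, so $\tilde s|_{I_0}$ is a closed loop $\tilde u$. It has winding number $\pm1$ around one lift $\tilde e$ of $e_+$, and zero around all other lifts.

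Along $\gamma$ and $\gamma'$, the map $\tilde s$ stays in a single lift $\tilde\Lambda$ of $\Lambda$. This lift contains exactly one lift of the origin. So $\tilde s|_{I_1}$ is the reverse of $\tilde u$.

Lift $q_+|_R$ to $\tilde q$ with $\tilde q=\tilde e$ on $I_0$. On $I_1$, it equals some lift $\tilde e'$ of $e_+$. The map $\tilde s-\tilde q$ has no zero on $R$, so its winding number along $\partial R$ vanishes.

The contributions of $\gamma$ and $\gamma'$ cancel. To see this, deform $\tilde s|_\gamma$ to $\tilde s|_{\gamma'}$ inside the line $\tilde\Lambda$, and deform $\tilde q|_\gamma$ to $\tilde q|_{\gamma'}$ across $R$, with endpoints fixed. No zero appears, because $q_+$ never meets $\Lambda$.

It follows that $\tilde u$ winds equally around $\tilde e$ and $\tilde e'$. Thus $\tilde e'=\tilde e$, and $q_+\circ\gamma$ is null-homotopic in $X$, and hence in $\Theta_+$.

The rectangle labeled $u_-$ gives the same conclusion for $q_-\circ\gamma$. By (1), we have $1\in Hh_0$, so $h_0\in H$. ∎

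*Proof of Theorem 2.3.* Extend $q_-$, $q_+$ and $w$ to rational piecewise affine maps from the whole input square to $\mathbb R^2$. Rescale this square to $[0,T]^2$. We choose the integer $T$ so that these maps are $1$-Lipschitz, and so that $S$ and $\partial S$ are unions of closed faces of the integer grid.

For $p\in[0,T]^2$ and $y\in[-50,50]^2$, let $\varphi=\min(\varphi_1,\varphi_2)$, where
$$\begin{aligned}
\varphi_1(p,y)&=\max\big(\operatorname{dist}(y,Q(q(p))),\ 3\operatorname{dist}(p,S)\big),\\
\varphi_2(p,y)&=\max\big(2-|y-w(p)|,\ 3\operatorname{dist}(p,\partial S)\big).
\end{aligned}$$
This function is continuous and piecewise affine on a box. It can therefore be written effectively as a max–min of its affine pieces [17].

A filling with positive slack avoids the punctures on $S$ and satisfies $|s-w|<2$ on $\partial S$. By Lemma 4.6, $h_0\notin H$ therefore implies $\operatorname{val}\le0$.

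Now let $h_0\in H$, and take an admissible $s$ from Lemma 4.5. Clamp it to $[-50,50]^2$, and push it radially out of the open squares of radius $3$ around the six punctures. Both operations are continuous and preserve the boundary values. Extend the result to a continuous map $s:[0,T]^2\to[-50,50]^2$.

Let $\kappa$ act on each coordinate by sending points within $1/3$ of an integer to that integer, and by interpolating linearly in between. It moves points by at most $1/3$. It also maps the $1/3$-neighborhoods of $S$ and $\partial S$ into $S$ and $\partial S$, respectively.

Consider the filling $s\circ\kappa$. If $\operatorname{dist}(p,S)\le1/3$, then $\varphi_1\ge3-1/3$, and otherwise $\varphi_1>1$. If $\operatorname{dist}(p,\partial S)\le1/3$, then $\varphi_2\ge2-1/3$, and otherwise $\varphi_2>1$. Hence $\operatorname{val}\ge1$.

Finally, rescale both boxes to the unit square and replace $\varphi$ by $2\varphi-1$. The value is then at least $1$ if $h_0\in H$, and at most $-1$ otherwise. ∎

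Theorems 4.4 and 2.3, together with Section 3.4, prove Theorem 2.1.

## References

1. S. Akshay, S. Chakraborty, R. Govind, A. R. Joshi. Program synthesis for non-linear real arithmetic: going beyond realizability. arXiv:2605.24263, 2026.
2. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed., Springer, 2006.
3. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.
4. K. Chatterjee, E. K. Goharshady, M. Karrabi, H. J. Motwani, M. Seeliger, Đ. Žikelić. Quantified linear and polynomial arithmetic satisfiability via template-based Skolemization. arXiv:2412.16226, 2024.
5. J. Denef. The Diophantine problem for polynomial rings and fields of rational functions. *Trans. Amer. Math. Soc.* 242, 1978.
6. E. Fadell, L. Neuwirth. Configuration spaces. *Math. Scand.* 10, 1962.
7. B. Farb, D. Margalit. *A Primer on Mapping Class Groups*. Princeton University Press, 2012.
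8. B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.
9. P. Franek, M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.
10. S. Gao, J. Avigad, E. M. Clarke. Delta-decidability over the reals. *LICS*, 2012.
11. A. K. Goharshady, S. Hitarth, F. Mohammadi, H. J. Motwani. Template-based program synthesis using Stellensätze. arXiv:2209.03602, 2022.
12. P. Golia, S. Roy, K. S. Meel. Synthesis with explicit dependencies. arXiv:2301.10556, 2023.
13. J. A. Hillman, R. Pedrotti. On sections of Lefschetz fibrations and bundles over 2-complexes. arXiv:2604.10943, 2026.
14. T. A. Makanina. The occurrence problem for braid groups $B_{n+1}$ with $n+1\ge5$. *Mat. Zametki* 29, 1981.
15. Yu. V. Matiyasevich. Enumerable sets are Diophantine. *Dokl. Akad. Nauk SSSR* 191, 1970.
16. K. A. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119, 1958.
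17. S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43, 2002.
18. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
19. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
20. J. T. Schwartz, M. Sharir. On the "piano movers" problem II. *Adv. Appl. Math.* 4, 1983.
21. S. Sokantika, A. Thamrongthanyalak. Definable continuous selections of set-valued maps in o-minimal expansions of the real field. *Bull. Polish Acad. Sci. Math.* 65, 2017.
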